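\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,total={6.6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\bI}{\mathbf I}
\newcommand{\by}{\mathbf y}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title{Lorenz Ordering in Bayesian Regression:\\ Regret of Normal Scale Mixture Priors in Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz curves have been proposed as a way of comparing shrinkage priors, but it has been unclear what they imply in a general regression problem. We answer this question for the Gaussian linear model with known variance, under cumulative Kullback--Leibler prediction loss. Take any prior under which the coefficients are independent draws from a scale mixture of Normals. Let the true coefficients be i.i.d.\ and symmetric, or a fixed vector with random signs and order, and let the generalised Lorenz curve of their squares lie below that of the prior. We prove that the expected regret of the Bayesian predictor is then at most a universal constant times its Bayes risk, for every design matrix of every size. Each such prior is therefore minimax, up to that constant, over the class of signals described by its own Lorenz curve. The constant is one for orthogonal designs. If the comparison is to survive mixing with a point mass at zero, the Lorenz condition is also necessary, up to a constant. For Gambel priors with $q\le2$, which include the Horseshoe, we determine exactly which symmetric i.i.d.\ signals admit a bound of this form. The answer does not depend on whether the prior has a singularity. The proof rests on a new entropy inequality for compound Poisson vectors.
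\end{abstract}

\section{Introduction}

Sparse and compressible coefficient vectors arise throughout statistics and signal processing. The basic example is the linear model
\[
\by=\bX\bt+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\cN(0,\bI_n),
\]
where $\bX\in\R^{n\times p}$ is known and the noise variance, also known, has been set to one. A Bayesian analysis usually draws the entries of $\bt$ from a scale mixture of Normals. Examples are the Spike-and-Slab prior with a Normal slab, the Laplace prior \citep{park} and the Horseshoe \citep{carvalho}.

\citet{deiorio} point out that there are few criteria for choosing among such priors. They embed many of them in the Gambel family, ask whether a singularity at the origin matters, and propose to compare priors with tools from the study of wealth, notably the Lorenz ordering. Related measures of sparsity appear in \citet{hurley} and \citet{gribonval}. The proposal suggests a natural expectation: a prior should cope with any signal that is more unequal than the prior itself. No such guarantee is proved there. It is not obvious that one can hold, since the Lorenz curve is a one-dimensional object, while performance depends on the whole geometry of $\bX$.

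The available theory handles this geometry in several ways. The sharpest results assume an orthogonal design \citep[see, e.g.,][]{vanderpas,han,z26,wakayama}. Others impose eigenvalue conditions \citep{song,deiorio}. For arbitrary designs, \citet{dalalyan} and \citet{gerch} bound the risk or regret of particular heavy-tailed priors. Their complexity terms use only the column norms of $\bX$, so they need not match the difficulty of the design at hand. Matching bounds for a given design are available for the Normal prior, whose regret is explicit \citep{kakade}, and for procedures built for that design and a given parameter set \citep[up to logarithms or constants; see][]{lizhang,mourtada}. To our knowledge, there is no result of this kind for general shrinkage priors.

In this work we prove one. For every scale mixture of Normals $g$, every $\bX$, and coefficients drawn independently from a symmetric law $G$,
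\begin{equation}\label{eq:intro}
G\preceq g\quad\Longrightarrow\quad \text{regret of $g$ under $G$}\ \le\ C\times\text{Bayes risk of $g$}.
\end{equation}
Here $\preceq$ is the generalised Lorenz ordering of squared coefficients, the loss is cumulative Kullback--Leibler prediction loss, and $C$ is a numerical constant. No predictor beats the Bayes risk when $G=g$. Hence \eqref{eq:intro} identifies, for each prior, a class of signals over which it is minimax up to $C$ in all designs at once. It also covers a fixed coefficient vector whose signs and order are randomised. Nothing is assumed about the origin, the tails or the moments of $g$.

The closest result we know concerns the real line. \citet{ent} compare entropies of weighted sums of Normal scale mixtures, using the log-convexity of their densities as functions of $x^2$. We borrow that idea for orthogonal designs. General designs need a different argument, which is described in Section~\ref{sec:dil}. All proofs are in the Supplement.

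\section{Preliminaries}

Throughout, $g\ne\delta_0$ is the law of $\sqrt V Z$, where $Z\sim\cN(0,1)$ and $V\ge0$ are independent. An atom at $V=0$ is allowed. The prior on $\bt$ is $g^{\otimes p}$, and $m_g$ is the resulting marginal density of $\by$. The \emph{regret} of the prior at $\bt$ is
\[
R_g(\bt,\bX)=\KL\{\cN(\bX\bt,\bI_n)\,\|\,m_g\}.
\]
By the chain rule, this is the total expected Kullback--Leibler loss when $y_1,\dots,y_n$ are predicted in turn by their posterior predictive densities.

For a random vector $W$, let $\iota(W)$ be the mutual information between $W$ and $W+\epsilon$, where $\epsilon$ is an independent standard Normal vector. For a law $G$ on $\R$, put $I_G(\bX)=\iota(\bX\bt)$ with $\bt\sim G^{\otimes p}$. A prediction strategy is a density $f$ on $\R^n$, and
\begin{equation}\label{eq:bayes}
I_G(\bX)=\min_f\ \E_{\bt\sim G^{\otimes p}}\KL\{\cN(\bX\bt,\bI_n)\,\|\,f\},
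\end{equation}
the minimum being attained by the marginal density of $\by$. Thus $I_g(\bX)$ is the \emph{Bayes risk} of $g$.

Let $F$ be the distribution function of $\theta^2$ for $\theta\sim G$. The generalised Lorenz curve \citep{shorrocks} and the truncated second moment are
\[
L_G(u)=\int_0^uF^{-1}(s)\,ds\quad(0\le u<1),\qquad \Lambda_G(t)=\E\min(\theta^2,t)\quad(t>0).
\]
We write $G\preceq g$ if $L_G\le L_g$. This is equivalent to $\Lambda_G\le\Lambda_g$, because $\Lambda_G(t)=\inf_u\{L_G(u)+(1-u)t\}$ and $L_G(u)=\sup_t\{\Lambda_G(t)-(1-u)t\}$. When the second moments are finite and equal, $G\preceq g$ says that $\theta^2$ is more unequal under $G$ than under $g$ in the usual Lorenz sense. Departures from the ordering are measured by
\[
K(G,g)=\max\Big\{1,\ \sup_{t>0}\frac{\Lambda_G(t)}{\Lambda_g(t)}\Big\}.
\]

For a symmetric law $G$, we call a random $\bt\in\R^p$ a \emph{$G$-signal} in either of two cases.
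\begin{itemize}
\item[(S1)] Its entries are independent with law $G$.
\item[(S2)] It is obtained from a fixed $\bt^*$ by a uniformly random permutation and independent fair signs, and $G=\frac1{2p}\sum_j(\delta_{\theta_j^*}+\delta_{-\theta_j^*})$.
\end{itemize}

Finally, for a law $P$ on a Euclidean space, set
\[
\psi_P(\mu)=-\log\int e^{-\|\mu-w\|^2/2}\,P(dw).
\]
This is a smoothed measure of prior mass near $\mu$ \citep[cf.][]{haussler}. We write $\psi_g$ when $P$ is the prior law of $\bX\bt$.

\section{Characterisation of scale mixture priors}

\subsection{Lorenz ordering and regret}

\begin{theorem}\label{th:main}
There is a numerical constant $C$ such that, for every scale mixture of Normals $g$, every $n$, $p$ and $\bX\in\R^{n\times p}$, and every $G$-signal $\bt$ with $K=K(G,g)<\infty$,
\[
\E R_g(\bt,\bX)\ \le\ \E\psi_g(\bX\bt)\ \le\ C\,K\log(eK)\,I_g(\bX).
\]
\end{theorem}

The signal may have exact zeros, be discrete, or have much heavier tails than $g$. Combining the theorem with \eqref{eq:bayes} gives the following.

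\begin{corollary}\label{cor:minimax}
For every scale mixture of Normals $g$ and every $\bX$,
\[
I_g(\bX)\le\inf_f\sup_{G\preceq g}\E\KL\{\cN(\bX\bt,\bI_n)\,\|\,f\}\le\sup_{G\preceq g}\E R_g(\bt,\bX)\le C\,I_g(\bX),
\]
where $G$ ranges over symmetric laws and $\bt\sim G^{\otimes p}$. In particular, $I_G(\bX)\le C I_g(\bX)$ for all such $G$.
\end{corollary}

This gives a rule for choosing a prior that does not involve the design. One takes a scale mixture whose curve $L_g$ is an upper envelope for the signals thought plausible. The next corollary treats fixed signals, an unknown global scale and squared error.

\begin{corollary}\label{cor:more}
Let $C$ be the constant of Theorem~\ref{th:main}.
\begin{itemize}
\item[(i)] Let $\bt^*$ be fixed, with $p^{-1}\sum_j\min(\theta_j^{*2},t)\le\Lambda_g(t)$ for all $t$. If the law of $\bX$ is invariant under permutations and sign changes of the columns, then $\E R_g(\bt^*,\bX)\le C\,\E I_g(\bX)$.
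\item[(ii)] Let $g_\tau$ be the law of $\tau\sqrt VZ$, and give the common scale $\tau$ a proper prior $H$. For a $G$-signal, the expected regret of this hierarchical prior is at most
\[
\inf\big\{C\,I_{g_\tau}(\bX)-\log H([\tau,2\tau])\ :\ G\preceq g_\tau\big\}.
\]
\item[(iii)] Let $\widetilde{\bt}$ be drawn from the posterior with the likelihood raised to the power $1/2$. For a $G$-signal with $G\preceq g$, we have $\E\|\bX(\widetilde{\bt}-\bt)\|^2\le8C\,I_g(\bX)$.
\end{itemize}
\end{corollary}

\begin{remark}
Some averaging over the signal is unavoidable. Take $g=\cN(0,1)$, $n=1$, and let all entries of $\bX$ and $\bt^*$ equal one. Then $K\le2$ and $I_g(\bX)=\frac12\log(1+p)$, while $R_g(\bt^*,\bX)$ is of order $p$.
\end{remark}

\subsection{Sharpness}

For $0<\delta<1$, write $G^\delta=(1-\delta)\delta_0+\delta G$. Then $g^\delta$ is again a scale mixture of Normals, and $K(G^\delta,g^\delta)=K(G,g)$.

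\begin{theorem}\label{th:sharp}
Let $g$ be a scale mixture of Normals and let $G$ be symmetric.
\begin{itemize}
\item[(i)] If the columns of $\bX$ are orthogonal and $G\preceq g$, then $\E R_g(\bt,\bX)\le I_g(\bX)$ for every $G$-signal.
\item[(ii)] Suppose that $\int\log(1+\theta^2)\,g(d\theta)<\infty$. If $I_{G^\delta}(\bX)\le B\,I_{g^\delta}(\bX)$ for all $\delta$ and all $1\times1$ designs $\bX$, then $\Lambda_G\le B\Lambda_g$.
\end{itemize}
\end{theorem}

By (i), the prior is exactly minimax over $\{G\preceq g\}$ in orthogonal designs. Under the moment condition in (ii), the worst ratio of regret to Bayes risk, over all designs and all $\delta$, is at least $\sup_t\Lambda_G(t)/\Lambda_g(t)$. By Theorem~\ref{th:main} it is at most $CK\log(eK)$. So the relevant Lorenz curve is that of $\theta^2$, rather than that of $|\theta|$ studied by \citet{deiorio}.

\section{Gambel distributions}

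The symmetric Gambel prior with parameters $(q,a,b,\xi)$ is a scale mixture of Exponential Power laws with exponent $q$. Its density has tails of order $|\theta|^{-aq-1}$, and it has a singularity at zero exactly when $b\le1/q$ \citep[Corollary~1]{deiorio}. For $q\le2$ it is a scale mixture of Normals \citep{west}. In this family the converse to Theorem~\ref{th:main} needs no mixing with a point mass.

\begin{theorem}\label{th:gambel}
Let $g$ be a Gambel prior with $q\le2$, and let $G$ be symmetric. The following are equivalent.
\begin{itemize}
\item[(i)] There is $B<\infty$ such that $\E R_g(\bt,\bX)\le B\,I_g(\bX)$ for all $n$, $p$ and $\bX$, where $\bt\sim G^{\otimes p}$.
\item[(ii)] $K(G,g)<\infty$.
\item[(iii)] As $x\to\infty$,
\[
\begin{cases}
G(|\theta|>x)=O(x^{-aq})&\text{if }aq<2,\\
\Lambda_G(x)=O(\log x)&\text{if }aq=2,\\
\Lambda_G(x)=O(1),\text{ i.e.\ $G$ has finite variance,}&\text{if }aq>2.
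\end{cases}
\]
\end{itemize}
\end{theorem}

Condition (iii) does not involve $b$. Moreover, let $g$ and $g'$ be two such priors with the same value of $aq$. Applying Theorem~\ref{th:main} in both directions shows that, when the coefficients are drawn from $g'$, the regret of $g$ is at most a constant times the optimum $I_{g'}(\bX)$. The constant depends on the hyperparameters, but not on the design or on a scale factor common to both priors. In this sense the Horseshoe ($q=2$, $a=b=1/2$) and its bounded counterparts ($b>1/2$) are interchangeable in every regression problem.

\section{Entropy of dilated Poisson sums}\label{sec:dil}

The basic way to make a signal more unequal is to multiply a coefficient by $2^k$ and make it $4^k$ times rarer. The difficulty in Theorem~\ref{th:main} is to allow different values of $k$ for different parts of the signal, without paying for the number of scales or for the dimension. The next result does this.

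Let $\CP(\nu)$ be the law of the sum of the points of a Poisson process with finite intensity $\nu$ on $\R^d$. We write $\iota(\nu)$ and $\psi_\nu$ for the quantities attached to this law.

\begin{theorem}\label{th:dil}
Let $\nu,\nu_0,\dots,\nu_m$ be finite symmetric measures on $\R^d$ with finite second moments and $\sum_k\nu_k\le\nu$. Let $A_k\sim\CP(4^{-k}\nu_k)$ be independent and put $A=\sum_k2^kA_k$. Then
\[
\iota(A)\le2\,\iota(\nu),\qquad \E\psi_{3\nu}(A)\le72\,\iota(\nu).
\]
\end{theorem}

The proof splits a noisy sample from $\CP(\sum_k\nu_k)$ along a binary tree. Each of the $2^k$ nodes at depth $k$ absorbs the same vector $A_k$. By the Shannon--Stam inequality, the information spent at successive depths forms a telescoping sum.

To deduce Theorem~\ref{th:main}, we separate the local variances into those with low and high leverage in the given design. The first group behaves like a Normal prior, after a determinantal change of measure. The second group defines $\nu$. The Lorenz condition allows the signal to be written in terms of the first group and of dilations of the second.

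\section{Conclusion}

For Normal scale mixtures, the generalised Lorenz curve of the squared coefficient describes a class of signals on which the prior is minimax for sequential prediction, up to a universal constant, in every design. For Gambel priors with $q\le2$ and fixed hyperparameters, the signals with a bounded ratio of regret to Bayes risk are determined by the tail index alone.

These results have limits. The constant produced by the proof is very large, and we do not know its best value. Differences by a constant factor, to which a singularity may contribute, are not resolved. The variance is known, and our squared error bound is for a tempered posterior. The case $q>2$ is not covered.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\textbf{\Large Supplement}\end{center}

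\section{Proofs}

We write $h$ for differential entropy and $\mathcal I(\cdot\,;\cdot)$ for mutual information, so that $\iota(W)=h(W+\epsilon)-h(\epsilon)$. The letter $C$ denotes numerical constants that may change from line to line.

\subsection{Auxiliary facts}

We use five standard facts.

\emph{(F1) Submodularity} \citep{madiman}. For independent $W,W',Y$, with all entropies finite,
\[
h(W+W'+Y)-h(W'+Y)\le h(W+Y)-h(Y).
\]
This is the data processing inequality $\mathcal I(W;W+W'+Y)\le\mathcal I(W;W+Y)$. Both sides are nonnegative, so $\iota(\nu)$ is increasing and subadditive in $\nu$.

\emph{(F2) Shannon--Stam} \citep{stam}. For i.i.d.\ $Y,Y'$ in $\R^d$, $h(Y+Y')\ge h(Y)+\frac d2\log2$.

\emph{(F3) Gibbs' formula.} We have $\psi_P(\mu)=\min_\rho\{\KL(\rho\|P)+\frac12\int\|\mu-w\|^2\rho(dw)\}$. Convolving two minimisers gives
\begin{equation}\label{eq:conv}
\psi_{P*P'}(\mu+\mu')\le2\psi_P(\mu)+2\psi_{P'}(\mu').
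\end{equation}
Using the minimiser for $\mu$ at the point $\mu+\boldsymbol\epsilon$ gives $R_g(\bt,\bX)=\E\psi_g(\bX\bt+\boldsymbol\epsilon)-n/2\le\psi_g(\bX\bt)$. This is the first inequality of Theorem~\ref{th:main}.

\emph{(F4) Normal mixtures.} If $P=\int\cN(0,\Sigma_\omega)\,\Pi(d\omega)$, then Gaussian integration and Gibbs' formula give
\[
\psi_P(\mu)=\min_\rho\Big\{\KL(\rho\|\Pi)+\tfrac12\E_\rho\big[\log\det(\bI+\Sigma_\omega)+\mu'(\bI+\Sigma_\omega)^{-1}\mu\big]\Big\}.
\]
In particular, $\psi_P(s\mu)\le\psi_P(\mu)$ for $|s|\le1$.

\emph{(F5)} If $\nu$ is symmetric, $\CP(\nu)$ has a positive characteristic function. By Fourier inversion, $\psi_\nu(0)\le\psi_\nu(\mu)$ for all $\mu$.

\begin{lemma}\label{lem:noise}
Let $\mu+\epsilon=\widetilde W+\tilde\epsilon$, where these random vectors satisfy $\E\|\epsilon\|^2\le\E\|\tilde\epsilon\|^2<\infty$. Let $\mu$ be measurable with respect to a $\sigma$-field $\mathcal F$. Then, for any law $P$,
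\[
\E\psi_P(\mu)\le4\,\E\KL\{\Law(\widetilde W,\tilde\epsilon\mid\mathcal F)\,\|\,P\otimes\cN(0,\bI)\}.
\]
In particular, $\E\psi_P(W)\le4\iota(W)$ for $W\sim P$.
\end{lemma}

\begin{proof}
Write the expected divergence as $D+D'$, where $D$ concerns $\widetilde W$ and $D'$ concerns $\tilde\epsilon$ given $\widetilde W$. A law with mean $e$ has divergence at least $\|e\|^2/2$ from $\cN(0,\bI)$. Hence $\E\|\E(\tilde\epsilon\mid\mathcal F,\widetilde W)\|^2\le2D'$. Put $\zeta=\widetilde W-\mu=\epsilon-\tilde\epsilon$. Then
\[
0\ge\E\|\epsilon\|^2-\E\|\tilde\epsilon\|^2=\E\|\zeta\|^2+2\E\langle\zeta,\tilde\epsilon\rangle\ge\E\|\zeta\|^2-2\big(2D'\,\E\|\zeta\|^2\big)^{1/2}.
\]
So $\E\|\zeta\|^2\le8D'$, and (F3) gives $\E\psi_P(\mu)\le D+4D'$.

For the last claim, take $\mu=W$ and let $(\widetilde W,\tilde\epsilon)$ be a fresh draw from the law of $(W,\epsilon)$ given $W+\epsilon$. The expected divergence is then $\mathcal I(W;\widetilde W,\tilde\epsilon)\le\iota(W)$.
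\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

The proof uses Theorem~\ref{th:dil}, which is proved independently in Section~\ref{sec:pfdil}.

Write $I=I_g(\bX)$ and assume $I<\infty$. Replacing each $\theta_j$ by $\theta_j\mathbf 1(|\theta_j|\le u)$ gives a signal of the same type and does not increase $K$. Since $\psi_g$ is continuous and nonnegative, Fatou's lemma lets us assume that $G$ has bounded support.

Let $x_j$ be the columns of $\bX$. In Steps 1--4 the index $j$ runs over the nonzero columns. From now on $V=(V_j)$ is the vector of local variances and $\Pi$ is its prior law. Put
\[
Q(v)=\bI+\sum_jv_jx_jx_j',\qquad Q_{<j}(v)=\bI+\sum_{i<j}v_ix_ix_i'.
\]
Then
\begin{equation}\label{eq:chain}
\log\det Q(v)=\sum_j\log\{1+v_jx_j'Q_{<j}(v)^{-1}x_j\},\qquad \E_\Pi\log\det Q(V)\le2I.
\end{equation}
The inequality holds because $\frac12\E_\Pi\log\det Q(V)$ is the information about the coefficients conditionally on $V$.

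\paragraph{Step 1. Leverage thresholds.}
Set $S_0=\bI$, and define recursively
\[
c_j=\frac1{x_j'S_{j-1}^{-1}x_j},\qquad \bar V_j=\min(V_j,c_j),\qquad S_j=S_{j-1}+(\E\bar V_j)\,x_jx_j'.
\]
The numbers $1/c_j$ are online leverage scores in the sense of \citet{cohen}. Let $S$ be the last matrix and put $w_j=\E\bar V_j/c_j$. We claim that
\begin{equation}\label{eq:w}
\Prob(V_j>c_j)\le w_j\le1,\qquad x_j'S^{-1}x_j\le1/c_j,\qquad \sum_jw_j\le3I.
\end{equation}
Only the last bound needs proof. The variable
\[
\gamma_j=\{x_j'Q_{<j}(\bar V)^{-1}x_j\}^{-1}=\min\{u'Q_{<j}(\bar V)u:\ u'x_j=1\}
\]
is independent of $V_j$ and has mean at most $c_j$. The function $\gamma\mapsto\log(1+v/\gamma)$ is convex and decreasing. By \eqref{eq:chain},
\[
2I\ge\sum_j\E\log(1+\bar V_j/\gamma_j)\ge\sum_j\E\log(1+\bar V_j/c_j)\ge(\log2)\sum_jw_j.
\]

Next we use determinantal averaging \citep{derez}. Both $\det Q(v)$ and
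\[
\det Q(v)\,u'Q(v)^{-1}u=\det\{Q(v)+uu'\}-\det Q(v)
\]
are affine in each $v_j$. Therefore $d\rho/d\Pi=\det Q(\bar V)/\det S$ defines a probability law, and $\E_\rho Q(\bar V)^{-1}=S^{-1}$. Under $\rho$, the density of $V_j$ relative to its prior law is
\[
1+(\bar V_j-\E_\Pi\bar V_j)\,x_j'S^{-1}x_j\le2.
\]
It follows that
\begin{equation}\label{eq:rho}
\E_\rho Q(V)^{-1}\le S^{-1},\qquad \KL(\rho\|\Pi)\le3I,\qquad \E_\rho\log\det Q(V)\le6I.
\end{equation}
The first bound is in the positive semidefinite order. For the second,
\[
\KL(\rho\|\Pi)\le\E_\rho\tr\{S^{-1}Q(\bar V)-\bI\}=\sum_j(\E_\rho\bar V_j-\E_\Pi\bar V_j)\,x_j'S^{-1}x_j\le\sum_jw_j.
\]
For the third, take $V^\circ\sim\Pi$ independent of $V\sim\rho$. Adding the rank-one terms one at a time gives
\[
\log\det Q(V)\le\log\det Q(V^\circ+V)\le\log\det Q(V^\circ)+\sum_j\log\{1+V_jx_j'Q_{<j}(V^\circ)^{-1}x_j\}.
\]
By \eqref{eq:chain} and the density bound, the right side has mean at most $2I+4I$.

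\paragraph{Step 2. Using the Lorenz condition.}
For $l\ge0$, put $v_{jl}=4^lc_j$ and $r_{jl}=\Prob(v_{jl}<V_j\le4v_{jl})$. We show that for each $j$ there are a finite set $T_j$ of levels and a randomised rule, assigning to $\theta^2$ a label $\kappa_j\in T_j\cup\{*\}$, such that for $\theta\sim G$
\begin{equation}\label{eq:label}
\E[\theta^2/c_j;\ \kappa_j=*]\le9Kw_j,\qquad \E[\max(1,\theta^2/v_{jl});\ \kappa_j=l]\le9Kr_{jl}\quad(l\in T_j).
\end{equation}
This is a variant of $K$-divisibility in interpolation theory \citep{brudnyi}.

Drop the index $j$. Choose $M$ with $\theta^2\le v_M$ almost surely. Let $T$ contain all $l<M$ with $r_l>0$, together with finitely many $l\ge M$ with $r_l>0$ that carry at least half of $\Prob(V>v_M)$. As the rule varies, the vectors of left sides in \eqref{eq:label} form a convex set. By the separating hyperplane theorem, it suffices to show that for all weights $\pi_*,\pi_l\ge0$
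\[
\E\varphi(\theta^2)\le8K\Big(\pi_*w+\sum_{l\in T}\pi_lr_l\Big),\qquad \varphi(u)=\min\Big\{\pi_*\frac uc,\ \min_{l\in T}\pi_l\max\Big(1,\frac u{v_l}\Big)\Big\}.
\]
The function $\varphi_M(u)=\varphi(\min(u,v_M))$ is bounded and nondecreasing, and $\varphi_M(u)/u$ is nonincreasing. So $\varphi_M(u)\le\varphi_M(u_0)(1+u/u_0)$ for all $u,u_0>0$, and its least concave majorant is at most $2\varphi_M$. That majorant is a positive mixture of the functions $\min(u,t)$. By Jensen's inequality, $\Lambda_G(t)\le K\Lambda_g(t)\le K\,\E\min(V,t)$. Hence $\E\varphi(\theta^2)\le2K\,\E\varphi_M(V)$.

In the last expectation, the event $V\le c$ contributes at most $\pi_*w$. A level $l<M$ contributes at most $4\pi_lr_l$. The event $V>v_M$ contributes at most $2\sum_{l\in T,\,l\ge M}\pi_lr_l$, since $\varphi(v_M)\le\pi_l$ for these $l$. This proves \eqref{eq:label}.

\paragraph{Step 3. An auxiliary Poisson model.}
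Let $T=\{(j,l):l\in T_j\}$, and let $e_{jl}$ be the standard basis of $\R^T$. Define
\[
z_{jl}=(\sqrt{v_{jl}}\,x_j,\ e_{jl})\in\R^n\times\R^T,\qquad \nu=\sum_{(j,l)\in T}r_{jl}\Law(Zz_{jl}),\quad Z\sim\cN(0,1).
\]
The extra coordinates will control the sizes of the coefficients in Step 4. We claim that
\begin{equation}\label{eq:nu}
\iota(\nu)\le CI.
\end{equation}
Put $r_j=\sum_{l\in T_j}r_{jl}\le w_j$. The information $\iota(\nu)$ is at most the sum of the values of $\iota$ for the two blocks. The block in $\R^T$ has second moment $\sum_jr_j$, so it contributes at most $\frac12\sum_jr_j\le\frac32I$. The block in $\R^n$ is $\sum_jW_j$, where $W_j$ is the sum of $N_j\sim\mathrm{Poisson}(r_j)$ independent copies of a jump $J_j$. Columns with $r_j=0$ can be ignored.

Let $B_j$ be independent, equal in law to $J_j$ with probability $r_j/(1+r_j)$ and to zero otherwise. This is the law of $W_j$ given $N_j\le1$. We can realise $B_j=(V_j^\flat)^{1/2}Z_jx_j$ with $V_j^\flat\le V_j$. With further independent standard Normals $\widetilde Z_j$, both vectors
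\[
\sum_jB_j\pm\sum_j(V_j-V_j^\flat)^{1/2}\widetilde Z_jx_j
\]
have the prior law of $\bX\bt$. Observing them with independent noises yields information at most $2I$. The average of the two observations is $\sum_jB_j$ plus noise of variance $1/2$. Hence $\iota(\sum_jB_j)\le2I$.

Let $Y$ have the law of $\sum_jB_j+\epsilon$, and put $\Delta(W)=\mathcal I(W;W+Y)$ for $W$ independent of $Y$. By (F1), $\Delta$ is subadditive over independent summands, and
\[
\sum_j\Delta(B_j)\le\sum_j\Big\{h\Big(\epsilon+\sum_{i\le j}B_i\Big)-h\Big(\epsilon+\sum_{i<j}B_i\Big)\Big\}\le2I.
\]
Mutual information is concave in the input law, so $r_j\Delta(J_j)\le(1+r_j)\Delta(B_j)\le2\Delta(B_j)$. The integer $(N_j-1)_+$ has mean at most $r_j^2$. Its Shannon entropy is at most that of a geometric law with this mean, which is at most $Cr_j$. Conditioning on this integer, and using $\E[N_j;N_j\ge2]\le r_j^2$, we get
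\[
\Delta(W_j)\le Cr_j+\Delta(B_j)+r_j^2\Delta(J_j)\le Cr_j+3\Delta(B_j).
\]
Thus $\iota(\sum_jW_j)\le\iota(\sum_jB_j)+\sum_j\Delta(W_j)\le CI$, which proves \eqref{eq:nu}.

\paragraph{Step 4. Back to the prior.}
We show that for $\lambda\ge1$, $\mu,\mu_0\in\R^n$ and $\beta\in\R^T$,
\begin{equation}\label{eq:back}
\psi_g(\mu+\mu_0)\le C\log(e\lambda)\{\psi_{\lambda\nu}(\mu,\beta)+\lambda I\}+3\|\beta\|^2+\mu_0'S^{-1}\mu_0.
\end{equation}
Given independent counts $N_{jl}\sim\mathrm{Poisson}(\lambda r_{jl})$, a $\CP(\lambda\nu)$ vector is Normal with covariance $\sum N_{jl}z_{jl}z_{jl}'$. Let $\widetilde Q(N)$ be this matrix plus $\bI$, and let $\mathcal E(N)$ be the quadratic form of $\widetilde Q(N)^{-1}$ at $(\mu,\beta)$. By (F4), there is a law $\tilde\rho$ of the counts, at divergence $D$ from the Poisson law, such that
\begin{equation}\label{eq:gibbs}
\psi_{\lambda\nu}(\mu,\beta)=D+\tfrac12\E_{\tilde\rho}\log\det\widetilde Q(N)+\tfrac12\E_{\tilde\rho}\mathcal E(N).
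\end{equation}
All three terms are nonnegative.

Let $M_j=\max\{v_{jl}:N_{jl}>0\}$, with $\max\emptyset=0$. Since $\widetilde Q(N)\ge\bI$ and its upper left block is at least $Q(M)$, we have $\det Q(M)\le\det\widetilde Q(N)$. By the ridge regression identity,
\[
\mathcal E(N)=\min_t\Big\{\sum\frac{t_{jl}^2}{N_{jl}}+\Big\|\mu-\sum t_{jl}\sqrt{v_{jl}}\,x_j\Big\|^2+\|\beta-t\|^2\Big\},
\]
where $t$ is supported on $\{N_{jl}>0\}$. The $v_{jl}$ grow geometrically, so $(\sum_lt_{jl}\sqrt{v_{jl}})^2\le\frac43M_j\sum_lt_{jl}^2$. Inserting the minimiser into the same identity for $Q(M)$ gives
\begin{equation}\label{eq:form}
\mu'Q(M)^{-1}\mu\le\Big\|\mu-\sum t_{jl}\sqrt{v_{jl}}\,x_j\Big\|^2+\tfrac43\|t\|^2\le3\mathcal E(N)+3\|\beta\|^2.
\end{equation}

Now draw $V\sim\rho$ and $N\sim\tilde\rho$ independently. For each $(j,l)$, draw $N_{jl}$ marks from the prior law of $V_j$ conditioned on $(v_{jl},4v_{jl}]$. Let $V_j^\dagger$ be the maximum of $V_j$ and the marks of column $j$. Then $\max(V_j,M_j)\le V_j^\dagger\le V_j+4M_j$.

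Suppose for a moment that $V\sim\Pi$ and that $N$ is Poisson. Then the $V_j^\dagger$ are independent, and the density of $V_j^\dagger$ relative to the prior is at most $1+\lambda\mathbf 1(v>c_j)$. For the actual laws, data processing therefore gives
\[
\KL\{\Law(V^\dagger)\|\Pi\}\le\KL(\rho\|\Pi)+D+\log(1+\lambda)\,\E\#\{j:V_j^\dagger>c_j\}.
\]
The last expectation is at most $2\sum_jw_j+\E_{\tilde\rho}\sum N_{jl}$. By Gibbs' formula, $\E_{\tilde\rho}\sum N_{jl}\le D+(e-1)\lambda\sum_jr_j$. So the divergence is at most $C\log(e\lambda)(D+\lambda I)$. Also,
\begin{align*}
\log\det Q(V^\dagger)&\le\log\det Q(V)+4\log\det Q(M),\\
(\mu+\mu_0)'Q(V^\dagger)^{-1}(\mu+\mu_0)&\le2\mu'Q(M)^{-1}\mu+2\mu_0'Q(V)^{-1}\mu_0.
\end{align*}
Use $\Law(V^\dagger)$ in (F4) for $\psi_g$. Together with \eqref{eq:rho}, \eqref{eq:gibbs} and \eqref{eq:form}, this gives \eqref{eq:back}.

\paragraph{Step 5. The signal.}
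Label each $\theta_j$ by the rule of Step 2, using independent randomisation. Zero columns receive the label $*$. Put $\zeta_j=(\theta_j/\sqrt{v_{jl}})\,z_{jl}$ if $\kappa_j=l$, and $\zeta_j=0$ if $\kappa_j=*$. Define
\[
\mu_0=\sum_{j:\,\kappa_j=*}\theta_jx_j,\qquad(\mu,\beta)=\sum_j\zeta_j,
\]
so that $\bX\bt=\mu+\mu_0$. The signs are independent given the magnitudes and labels. By \eqref{eq:w} and \eqref{eq:label}, $\E\mu_0'S^{-1}\mu_0\le27KI$ and $\E\|\beta\|^2\le27KI$. In view of \eqref{eq:back}, it remains to prove that
\begin{equation}\label{eq:goal}
\E\psi_{24\lambda\nu}\Big(\sum_j\zeta_j\Big)\le C\lambda I,\qquad\lambda=\lceil2880K\rceil.
\end{equation}

\emph{Poisson sums.} Let $\Gamma=\sum_j\Law(\zeta_j)$, and let $W$ be the sum of a Poisson process with intensity $s\Gamma$, where $s\le8$. Each nonzero point has the form $tz_{jl}$. Let $k\ge0$ be the least integer with $|t|\le2^k$. Then $4^k\le4\max(1,t^2)$, and $k$ is bounded. Attach to the point an independent $U$, uniform on $[-1,1]$, and write
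\[
t=2^k(2^{-k}t+U)-2^kU.
\]
This gives $W=A-A^\circ$, where $A$ and $A^\circ$ are dependent but each has the form required in Theorem~\ref{th:dil}. Given $t$, both $2^{-k}t+U$ and $U$ lie in $[-2,2]$ and have density at most $1/2$. Their densities are thus at most ten times the standard Normal density. By \eqref{eq:label}, in both cases
\[
\sum_k\nu_k\le10\cdot8\cdot4\cdot9\,K\nu\le\lambda\nu.
\]
Theorem~\ref{th:dil}, \eqref{eq:conv} and \eqref{eq:nu} give $\E\psi_{6\lambda\nu}(W)\le C\iota(\lambda\nu)\le C\lambda I$.

\emph{Selected points.} Let $W^{\rm sel}$ be the sum of a subset of the points, chosen without reference to their signs. Flipping the signs of the other points gives a vector $W^{\rm fl}$ with the law of $W$, and $W^{\rm sel}=\frac12W+\frac12W^{\rm fl}$. By \eqref{eq:conv} and (F4),
\begin{equation}\label{eq:sel}
\E\psi_{12\lambda\nu}(W^{\rm sel})\le C\lambda I.
\end{equation}

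\emph{Case (S1).} Split the indices into two groups by independent fair coins. The sum of the $\zeta_j$ over either group has the law of some $W^{\rm sel}$. Indeed, generate a $\mathrm{Poisson}(\log2)$ number of copies of each $\zeta_j$, and select the first copy if there is one. Then \eqref{eq:goal} follows from \eqref{eq:sel} and \eqref{eq:conv}.

\emph{Case (S2).} Split the columns at random into groups of sizes $\lceil p/2\rceil$ and $\lfloor p/2\rfloor$. A group of size $p_0$ determines a uniformly random matching of $p_0$ columns to $p_0$ entries of $\bt^*$. To generate such a matching, let uniform pairs (column, entry) arrive as a Poisson process of rate $p$, each with its own sign and label. Accept a pair if neither member has been used, and stop after $p_0$ acceptances.

Until then, each arrival is accepted with probability at least $1/4$. The mean stopping time is at most $4$, so the procedure ends by time $8$ with probability at least $1/2$. The acceptance rate depends only on the number of pairs already accepted. The event of ending by time $8$ is therefore independent of the matching, its signs and its labels. The arrivals up to time $8$ generate a Poisson process with intensity $8\Gamma$, and on that event the group sum equals a selected sum $W^{\rm sel}$. Since $\psi\ge0$, each group sum satisfies \eqref{eq:sel} with twice the constant. Now \eqref{eq:conv} gives \eqref{eq:goal}.\qed

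\subsection{Proof of Corollary~\ref{cor:more}}

(i) The regret is unchanged when the same signed permutation is applied to the entries of $\bt^*$ and to the columns of $\bX$. We may therefore replace $\bt^*$ by an independent signal of type (S2), and apply Theorem~\ref{th:main} given $\bX$.

(ii) Restrict the mixture over scales to $[\tau,2\tau]$. By convexity of the divergence, the regret is at most $-\log H([\tau,2\tau])$ plus an average of the regrets of $g_s$, $s\in[\tau,2\tau]$. For these $s$ we have $G\preceq g_s$. Also $I_{g_s}\le I_{g_{2\tau}}\le4I_{g_\tau}$, since doubling a signal is equivalent to observing it four times. This proves (ii) with $4C$ in place of $C$. We take the constant in Theorem~\ref{th:main} large enough to absorb this factor.

(iii) This is the standard argument for tempered posteriors \citep{tzhang}. Fix $\bt$. For a candidate $\bt^\circ$, put $u=\bX(\bt^\circ-\bt)$ and $r=\|u\|^2/4-\langle\boldsymbol\epsilon,u\rangle/2$. The tempered posterior $\hat\rho$ minimises $\int r\,d\rho+\KL(\rho\|g^{\otimes p})$. Since $\E\exp(\|u\|^2/8-r)=1$, Gibbs' formula and Jensen's inequality give
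\[
\tfrac18\E\int\|u\|^2d\hat\rho\le\E\Big\{\int r\,d\hat\rho+\KL(\hat\rho\|g^{\otimes p})\Big\}\le\psi_g(\bX\bt).
\]
Now apply Theorem~\ref{th:main}.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}

(i) After a rotation, the regret is a sum of scalar regrets. Fix a column of norm $x$, and let $m$ be the corresponding scalar marginal density. The function $u\mapsto m(\sqrt u)$ is a mixture of decreasing exponentials. So $F(u)=-\log m(\sqrt u)$ is increasing and concave, as in \citet{ent}.

Up to an additive constant, the scalar regret at $\theta$ is $\E F((x\theta+Z)^2)=\E F(\chi^2_{1+2N})$, with $N\sim\mathrm{Poisson}(x^2\theta^2/2)$. The sequence $k\mapsto\E F(\chi^2_{1+2k})$ is increasing and concave. Differentiating in the Poisson mean shows that the regret is increasing and concave in $\theta^2$. It is thus a constant plus a positive mixture of the functions $\min(\theta^2,t)$, $0<t\le\infty$. Its mean under $G$ is therefore at most its mean under $g$.

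(ii) Fix $t>0$, put $L=\log(1/\delta)$ and $x=(2L/t)^{1/2}$, and let $\delta\to0$. Let $\phi$ be the standard Normal density. Under $G^\delta$, the marginal density of $y$ is at most $2\max(e^{-y^2/2},\delta)$. Hence
\[
\frac{I_{G^\delta}(x)}{\delta L}\ge\frac{\E_G\min\{(x\theta+Z)^2/2,\ L\}-C}{L}\longrightarrow\frac{\Lambda_G(t)}t.
\]
For $g^\delta$, use \eqref{eq:bayes} with $f=(1-\delta)\phi+\delta f_x$, where $f_x$ is the Cauchy density with scale $x$. For small $\delta$,
\[
\frac{I_{g^\delta}(x)}{\delta L}\le\frac2L+\frac1L\,\E_g\min\Big\{\frac{x^2\theta^2}2+2\delta,\ L+\log(\pi x)+\log(2+\theta^2)\Big\}\longrightarrow\frac{\Lambda_g(t)}t
\]
by dominated convergence. Thus $\Lambda_G(t)\le B\Lambda_g(t)$.\qed

\subsection{Proof of Theorem~\ref{th:gambel}}

Put $\alpha=aq$. For $t\le1$, we have $\Lambda_g(t)\asymp t$ and $\Lambda_G(t)\le t$. For $t\ge1$, $\Lambda_g(t)$ is of order $t^{1-\alpha/2}$, $\log(et)$ or $1$, according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. Since $\Lambda_G(t)=\int_0^tG(\theta^2>u)\,du$, conditions (ii) and (iii) are equivalent. Theorem~\ref{th:main} shows that (ii) implies (i).

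Suppose that (ii) fails. Then $\Lambda_g(t)/\Lambda_G(t)\to0$ along a sequence $t\to\infty$. Take $n=1$, $p=\lceil t/\Lambda_G(t)\rceil$, and all entries of $\bX$ equal to $t^{-1/2}$. Write $W=\bX\bt$.

Under $g$, the power tail gives $\E\log(1+\theta^2/t)=O(\Lambda_g(t)/t)$. By Jensen's inequality over the signs and the subadditivity of $\log(1+\cdot)$,
\[
\E\log(1+W^2)\le p\,\E\log(1+\theta^2/t)\to0.
\]
Taking $f=(1-\delta)\phi+\delta f_1$ in \eqref{eq:bayes}, for any fixed $\delta\le1/2$, gives
\[
I_g(\bX)\le2\delta+\E\min\{W^2/2,\ \log(\pi/\delta)+\log(2+W^2)\}\le2\delta+C_\delta\,\E\log(1+W^2).
\]
Hence $I_g(\bX)\to0$.

Under $G$, the sum $\sum_j\min(\theta_j^2/t,1)$ has mean in $[1,2]$ and variance at most its mean. By the Paley--Zygmund inequality, it is at least $1/2$ with probability at least $1/8$. Applying the same inequality to the signs gives $\Prob(|W|\ge1/2)\ge1/96$. So the correlation between the signs of $W$ and $W+Z$ stays away from zero. By Pinsker's inequality, so does $I_G(\bX)$. Since $\E R_g(\bt,\bX)\ge I_G(\bX)$, condition (i) fails.\qed

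\subsection{Proof of Theorem~\ref{th:dil}}\label{sec:pfdil}

Put $\nu^\circ=\sum_k\nu_k$ and $\cA_k=(A_k,\dots,A_m)$. For $0\le k\le m+1$, let
\[
P_k=\CP\Big(2^{-k}\sum_{i\ge k}\nu_i\Big)*\cN(0,2^{-k}\bI),\qquad \Phi_k=h(P_k)-h\{\cN(0,2^{-k}\bI)\}.
\]
Then $\Phi_0=\iota(\nu^\circ)$ and $\Phi_{m+1}=0$.

\paragraph{The cost of one depth.}
Let $Y\sim P_k$ be independent of $A_k$. Let $\eta(i)$ be the entropy of $P_{k+1}*P_{k+1}$ convolved with $i$ copies of $\Law(A_k)$. By (F1), $\eta$ is concave, and $\eta(2^k)=h(P_k)$. By (F2), $\eta(0)\ge\Phi_{k+1}+h\{\cN(0,2^{-k}\bI)\}$. Therefore
\begin{equation}\label{eq:tele}
\mathcal I(A_k;Y+A_k)=\eta(2^k+1)-\eta(2^k)\le2^{-k}\{\eta(2^k)-\eta(0)\}\le2^{-k}(\Phi_k-\Phi_{k+1}).
\end{equation}

\paragraph{The tree.}
By downward induction we define a randomised map at each depth $k$. Its input is $\cA_k$ together with an independent $Y\sim P_k$. Its output is a pair $O_k=(\widetilde W_k,\tilde\epsilon_k)$ satisfying
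\begin{equation}\label{eq:sum}
\widetilde W_k+\tilde\epsilon_k=Y+\sum_{i\ge k}2^{i-k}A_i.
\end{equation}
Set $O_{m+1}=(0,Y)$. For $k\le m$, the sum $Y+A_k$ has the law of $B+Y^{(1)}+Y^{(2)}$, where
\[
B\sim\CP\{(2^{-k}+4^{-k})\nu_k\},\qquad Y^{(1)},Y^{(2)}\sim P_{k+1}
\]
are independent. Draw this triple from its conditional law given that its sum equals $Y+A_k$. Then $B$, $Y^{(1)}$, $Y^{(2)}$ and $\cA_{k+1}$ are independent. Apply the map of depth $k+1$ to $Y^{(1)}$ and to $Y^{(2)}$, with the same $\cA_{k+1}$ and independent randomisation. If the outputs are $O^{(1)}$ and $O^{(2)}$, put
\[
O_k=(B,0)+O^{(1)}+O^{(2)}.
\]
This satisfies \eqref{eq:sum}.

Given $\cA_{k+1}$, the outputs $O^{(1)}$ and $O^{(2)}$ are i.i.d. Their noise components therefore have nonnegative expected inner product. By induction,
\begin{equation}\label{eq:energy}
2^{-k}d\le\E\|\tilde\epsilon_k\|^2<\infty.
\end{equation}

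\paragraph{Telescoping.}
Define reference laws by
\[
\mathcal M_{m+1}=\delta_0\otimes P_{m+1},\qquad \mathcal M_k=\big[\CP\{(2^{-k}+4^{-k})\nu_k\}\otimes\delta_0\big]*\mathcal M_{k+1}*\mathcal M_{k+1}.
\]
Then $\mathcal M_0=\CP(\bar\nu)\otimes\cN(0,\bI)$, where $\bar\nu=\sum_k(1+2^{-k})\nu_k\le2\nu$. Let
\[
D_k=\E\KL\{\Law(O_k\mid\cA_k)\,\|\,\mathcal M_k\},
\]
so that $D_{m+1}=0$. For $k\le m$,
\[
D_k=\mathcal I(A_k;O_k\mid\cA_{k+1})+\E\KL\{\Law(O_k\mid\cA_{k+1})\,\|\,\mathcal M_k\}\le\mathcal I(A_k;Y+A_k)+2D_{k+1}.
\]
The first term is bounded in this way because $O_k$ depends on $A_k$ only through $Y+A_k$. The second is bounded by data processing, since $B$, $O^{(1)}$ and $O^{(2)}$ are independent given $\cA_{k+1}$. By \eqref{eq:tele},
\[
D_0\le\sum_{k=0}^m(\Phi_k-\Phi_{k+1})=\iota(\nu^\circ)\le\iota(\nu).
\]

\paragraph{Conclusion.}
At the root, write $Y=W+\epsilon$ with $W\sim\CP(\nu^\circ)$. Then
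\begin{equation}\label{eq:root}
\E\KL\{\Law(O_0\mid W,\cA_0)\,\|\,\mathcal M_0\}=\mathcal I(W;O_0\mid\cA_0)+D_0\le2\iota(\nu).
\end{equation}
By \eqref{eq:sum}, $\widetilde W_0+\tilde\epsilon_0=W+A+\epsilon$. Hence $\iota(A)\le\iota(W+A)\le\mathcal I(W,\cA_0;O_0)\le2\iota(\nu)$, which is the first claim.

By \eqref{eq:energy}, \eqref{eq:root} and Lemma~\ref{lem:noise}, $\E\psi_{\bar\nu}(W+A)\le8\iota(\nu)$. By symmetry and the same lemma, $\E\psi_{\nu^\circ}(-W)\le4\iota(\nu)$. So \eqref{eq:conv} gives $\E\psi_{\bar\nu+\nu^\circ}(A)\le24\iota(\nu)$. The remaining measure $\nu^{\rm r}=3\nu-\bar\nu-\nu^\circ$ is nonnegative and symmetric. By (F5), Lemma~\ref{lem:noise} and (F1), $\psi_{\nu^{\rm r}}(0)\le4\iota(\nu^{\rm r})\le12\iota(\nu)$. A last application of \eqref{eq:conv} gives $\E\psi_{3\nu}(A)\le72\iota(\nu)$.\qed

\begin{thebibliography}{99}\small

\bibitem[Brudnyi and Krugljak(1991)]{brudnyi}
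Brudnyi, Yu.~A. and N.~Ya. Krugljak (1991). \emph{Interpolation Functors and Interpolation Spaces}, Vol.~I. North-Holland.

\bibitem[Carvalho et al.(2010)]{carvalho}
Carvalho, C.~M., N.~G. Polson, and J.~G. Scott (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.

\bibitem[Cohen et al.(2016)]{cohen}
Cohen, M.~B., C.~Musco, and J.~Pachocki (2016). Online row sampling. In \emph{APPROX/RANDOM}.

\bibitem[Dalalyan and Tsybakov(2008)]{dalalyan}
Dalalyan, A. and A.~B. Tsybakov (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Machine Learning} 72, 39--61.

\bibitem[De~Iorio et al.(2025)]{deiorio}
De~Iorio, M., A.~Heinecke, B.~Franzolini, and R.~Cabral (2025). Singularities in Bayesian inference: Crucial or overstated? arXiv:2501.06618.

\bibitem[Derezi\'nski and Mahoney(2019)]{derez}
Derezi\'nski, M. and M.~W. Mahoney (2019). Distributed estimation of the inverse Hessian by determinantal averaging. In \emph{Advances in Neural Information Processing Systems} 32.

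\bibitem[Eskenazis et al.(2018)]{ent}
Eskenazis, A., P.~Nayar, and T.~Tkocz (2018). Gaussian mixtures: Entropy and geometric inequalities. \emph{Annals of Probability} 46, 2908--2945.

\bibitem[Gerchinovitz(2013)]{gerch}
Gerchinovitz, S. (2013). Sparsity regret bounds for individual sequences in online linear regression. \emph{Journal of Machine Learning Research} 14, 729--769.

\bibitem[Gribonval et al.(2012)]{gribonval}
Gribonval, R., V.~Cevher, and M.~E. Davies (2012). Compressible distributions for high-dimensional statistics. \emph{IEEE Transactions on Information Theory} 58, 5016--5034.

\bibitem[Han(2026)]{han}
Han, D. (2026). Higher order risk comparisons of oracle calibrated global local priors. arXiv:2610.24352.

\bibitem[Haussler and Opper(1997)]{haussler}
Haussler, D. and M.~Opper (1997). Mutual information, metric entropy and cumulative relative entropy risk. \emph{Annals of Statistics} 25, 2451--2492.

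\bibitem[Hurley and Rickard(2009)]{hurley}
Hurley, N. and S.~Rickard (2009). Comparing measures of sparsity. \emph{IEEE Transactions on Information Theory} 55, 4723--4741.

\bibitem[Kakade and Ng(2005)]{kakade}
Kakade, S.~M. and A.~Y. Ng (2005). Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems} 17.

\bibitem[Madiman(2008)]{madiman}
Madiman, M. (2008). On the entropy of sums. In \emph{IEEE Information Theory Workshop}, 303--307.

\bibitem[Mourtada(2023)]{mourtada}
Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

\bibitem[Park and Casella(2008)]{park}
Park, T. and G.~Casella (2008). The Bayesian Lasso. \emph{Journal of the American Statistical Association} 103, 681--686.

\bibitem[Shorrocks(1983)]{shorrocks}
Shorrocks, A.~F. (1983). Ranking income distributions. \emph{Economica} 50, 3--17.

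\bibitem[Song and Liang(2023)]{song}
Song, Q. and F.~Liang (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Science China Mathematics} 66, 409--442.

\bibitem[Stam(1959)]{stam}
Stam, A.~J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2, 101--112.

\bibitem[van~der Pas et al.(2014)]{vanderpas}
van~der Pas, S.~L., B.~J.~K. Kleijn, and A.~W. van~der Vaart (2014). The horseshoe estimator: Posterior concentration around nearly black vectors. \emph{Electronic Journal of Statistics} 8, 2585--2618.

\bibitem[Wakayama(2026)]{wakayama}
Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.

\bibitem[West(1987)]{west}
West, M. (1987). On scale mixtures of normal distributions. \emph{Biometrika} 74, 646--648.

\bibitem[Zhai and Ro\v{c}kov\'a(2026)]{z26}
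Zhai, P.~S. and V.~Ro\v{c}kov\'a (2026). Horseshoe predictive inference. arXiv:2604.16661.

\bibitem[Zhang(2013)]{lizhang}
Zhang, L. (2013). Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Annals of Statistics} 41, 2149--2175.

\bibitem[Zhang(2006)]{tzhang}
Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics} 34, 2180--2210.

\end{thebibliography}
\end{document}
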